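# Weighted $\ell_1$ on the simplex: The code is a broken stick

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locality regularized coding represents a data point as a convex combination of nearby dictionary atoms. A parameter $\lambda$ controls the sparsity, but existing theory does not say how many coefficients are nonzero or how large they are. We show that the answer is asymptotically the same for every dictionary. For noisy data on an $r$-dimensional manifold, drop $r$ independent uniform points on $[0,1+2\lambda]$ and cut $[0,1]$ at those that land in it. The nonzero coefficients are distributed like the pieces. The total variation error is $O(\varepsilon^2/\sigma+\sigma^2)$, where $\varepsilon$ is the resolution of the dictionary and $\sigma$ is the noise level. The atoms need not be random, separated or in general position, and the term $\varepsilon^2/\sigma$ cannot be improved. We identify the curvature correction to this law and show that the support sizes encode the dimension and the Euler characteristic of the manifold.

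## 1 Introduction

Let $A=[a_1,\dots,a_m]$ be a dictionary of distinct atoms in $\mathbb R^d$, and let $\Delta^m$ be the probability simplex in $\mathbb R^m$. Given $y\in\mathbb R^d$ and $\lambda>0$, the locality regularized coding problem is

$$
L_A(y)=\min_{x\in\Delta^m}\ \frac12\|y-Ax\|^2+\lambda\sum_{j=1}^m x_j\|y-a_j\|^2. \tag{1}
$$

Tasissa, Tankala and Ba (2021) show that, under the exact constraint $y=Ax$, this weighted $\ell_1$ penalty selects the Delaunay simplex containing $y$. Their manifold learning algorithm, K-Deep Simplex, solves (1), and they remark that $\lambda$ determines the sparsity. We ask how it does so: *what is the distribution of the code of a random data point?*

There are two obstacles. First, the support at a given point depends on the fine structure of the Delaunay triangulation, which can change under arbitrarily small motions of the atoms. Second, atoms on an $r$-dimensional manifold can form thin Delaunay simplices of dimension greater than $r$. Such slivers persist at every sampling density (Cheng, Dey and Ramos, 2005). We show that averaging over the data removes both effects, even when the noise is much smaller than the spacing of the atoms.

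**Related work:** The linear programming description of Delaunay triangulations goes back to Rajan (1994). Tasissa et al. (2023) prove stability of the exactly constrained code. For (1), Mueller, Murphy and Tasissa (2024) prove $\|x\|_0\le d+1$ for atoms in general position, and they recover the containing simplex when $\lambda$ is small enough in terms of $y$ and $A$. Hurtado et al. (2022) use related nonnegative codes to estimate intrinsic dimension empirically.

The regions of constant support in (1) turn out to be the cells of the mixed complex of Edelsbrunner (1999). The closest result to ours is Corollary 5.1 of Edelsbrunner and Nikitenko (2020). For a point set that fills $\mathbb R^d$ regularly, it states that the products of the volumes of Delaunay $k$-faces and their Voronoi duals sum to $\binom dk$ per unit volume, in the limit of large balls. Together with Lemma 1 below, this already gives a binomial support size for flat, uniform data in that limit. It does not treat curved sets of lower dimension, where slivers arise.

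For the Lasso, Stein's identity and its second order version give the mean and variance of the support size (Zou, Hastie and Tibshirani, 2007; Bellec and Zhang, 2021). Curvature enters the degrees of freedom of continuous dictionaries (Poon and Peyré, 2019). To obtain the whole distribution, we use the classical divergence structure of Jacobian and Hessian minors (Ball, 1977; Trudinger and Wang, 1997). Related stability results for curvature measures are due to Chazal, Cohen-Steiner and Mérigot (2010) and Hug and Schneider (2015).

**Contributions:** We show that dictionaries with similar losses have similar sparsity distributions (Theorem 1). Our main result gives the joint law of the nonzero coefficients for every fine dictionary on a manifold, including the effect of curvature (Theorem 2). For Gaussian noise it yields the law stated in the abstract (Theorem 3), with an optimal noise threshold (Theorem 4). Finally, we give an exact formula for the Euler characteristic in terms of the codes (Theorem 5).

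## 2 Proposed Method

Our approach is to express the support size as the rank of a Hessian and then integrate by parts. Throughout,

$$
t=\frac1{1+2\lambda},
$$

and $\rho_K$ denotes the distance to a set $K$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is the nuclear norm.

**Definition 1.** For a simplex $S$ whose vertices are atoms, let
$$
S^*=\{c\in\mathbb R^d:\ \|c-a\|=\rho_A(c)\text{ for every vertex }a\text{ of }S\}.
$$
A *Delaunay triangulation* $\mathrm{DT}(A)$ is a triangulation of the convex hull of the atoms by such simplices, each with $S^*\neq\emptyset$.

Such a triangulation always exists, and we fix one. The set $S^*$ is a convex polyhedron lying in an affine subspace orthogonal to $S$. The objective in (1) is a strictly convex function of $Ax$ plus a linear function of $x$. Hence all minimizers have the same reconstruction $z(y)=Ax$.

**Definition 2.** The *code* $x(y)\in\Delta^m$ is the vector of barycentric coordinates of $z(y)$ in $\mathrm{DT}(A)$. We set
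$$
N_A(y)=\|x(y)\|_0-1,\qquad \Phi_A(y)=\frac t2\|y\|^2-t^2L_A(y).
$$

**Lemma 1.**

(a) *A vector $x\in\Delta^m$ minimizes (1) if and only if it is supported on atoms nearest to the point $c$ defined by $y=tAx+(1-t)c$.*

(b) *The code minimizes (1). Its support is the vertex set of $S\in\mathrm{DT}(A)$ if and only if $y$ belongs to the cell $\Omega_S=t\operatorname{relint}S+(1-t)S^*$.*

(c) *The function $\Phi_A$ has Lipschitz gradient $tz$. For almost every $y$, its Hessian is an orthogonal projection $P(y)$ of rank $N_A(y)$.*

*Proof.* (a) The derivative of the objective in $x_j$ is $\langle a_j,Ax-y\rangle+\lambda\|y-a_j\|^2$. Since $y-Ax=2\lambda(c-y)$, it equals $\lambda\|a_j-c\|^2$ plus a term independent of $j$. A point minimizes a smooth convex function on $\Delta^m$ exactly when it is supported where the partial derivatives are smallest.

(b) As in Tasissa, Tankala and Ba (2021), we use the identity
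$$
\sum_jx_j\|y-a_j\|^2=\sum_jx_j\|c'-a_j\|^2-\|c'-Ax\|^2+\|y-Ax\|^2, \tag{2}
$$
valid for all $x\in\Delta^m$ and $c'\in\mathbb R^d$. Suppose $z(y)\in\operatorname{relint}S$, and take $c'\in S^*$. By (2), the code has the smallest penalty among all representations of $z(y)$, so it is a minimizer. Part (a) then gives $y\in\Omega_S$. Conversely, if $y=tz+(1-t)c$ with $z\in\operatorname{relint}S$ and $c\in S^*$, then the barycentric coordinates of $z$ satisfy (a), so $z=z(y)$.

(c) The map $z$ is continuous by uniqueness and compactness. Danskin's theorem gives $\nabla L_A=(y-z)/t$, so $\nabla\Phi_A=tz$. On $\Omega_S$, the map $tz$ is a constant plus the orthogonal projection onto the direction space of $S$. There are finitely many cells, and each is convex, so their boundaries form a null set. ∎

In general position, the atoms nearest to any point are affinely independent, and (a) shows that the code is the only minimizer. We do not need this assumption.

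By (c), the generating function of the sparsity is a determinant:
$$
w^{N_A(y)}=\det\big(I+s\nabla^2\Phi_A(y)\big),\qquad s=w-1. \tag{3}
$$
The next lemma shows that averages of such determinants are stable under uniform perturbations of $\Phi_A$. The matrix field $Q$ will later select the tangent directions.

**Lemma 2.** *Let $U\subset\mathbb R^d$ be open, let $f\in C_c^2(U)$ and $Q\in C^2(U;\mathbb R^{d\times d})$, and let $\Phi_0,\Phi_1$ have locally Lipschitz gradients on $U$. Fix $s\in\mathbb C$. Set $G_\tau=(1-\tau)\nabla^2\Phi_0+\tau\nabla^2\Phi_1$ and*
$$
K(y,G)=\sum_{i,j}\frac{\partial^2}{\partial y_i\partial y_j}\Big[f(y)\big(\operatorname{adj}(I+sQ(y)G)\,Q(y)\big)_{ij}\Big],
$$
*where $G$ is held fixed in the differentiation. Then*
$$
\int f\big[\det(I+sQG_1)-\det(I+sQG_0)\big]\,dy=s\int_0^1\!\!\int(\Phi_1-\Phi_0)\,K(y,G_\tau(y))\,dy\,d\tau .
$$

*Proof.* By mollification and bounded convergence, we may assume that $\Phi_0$ and $\Phi_1$ are smooth. Put $\phi=\Phi_1-\Phi_0$. By the Cauchy–Binet formula, $f\det(I+sQG)$ is a sum of terms $b(y)D(G)$, where $b\in C^2_c(U)$ and $D$ is a minor of $G$.

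Write $D_{ij}=\partial D/\partial G_{ij}$. Since $G_\tau$ is a Jacobian matrix, Piola's identity gives $\sum_j\partial_j[D_{ij}(G_\tau)]=0$. Since $G_\tau$ is symmetric, we also have $\sum_i\partial_i[D_{ij}(G_\tau)]=0$. Two integrations by parts give
$$
\frac d{d\tau}\int bD(G_\tau)=\sum_{i,j}\int bD_{ij}(G_\tau)\,\partial_i\partial_j\phi=\sum_{i,j}\int\phi\,D_{ij}(G_\tau)\,\partial_i\partial_jb .
$$
Now sum over the terms, using $\partial\det(I+sQG)/\partial G_{ij}=s(\operatorname{adj}(I+sQG)Q)_{ji}$, and integrate in $\tau$. ∎

The first consequence needs no assumption on the dictionaries.

**Theorem 1.** *Let $y$ have density $f\in C_c^2(\mathbb R^d)$. For all dictionaries $A,B$ and all integers $k\ge0$,*
$$
|\mathbb P(N_A\le k)-\mathbb P(N_B\le k)|\le t^2\int|L_A-L_B|\,\|\nabla^2f\|_*,
$$
$$
|\mathbb P(N_A\le k)-\mathbb P(\mathrm{Bin}(d,t)\le k)|\le\frac t2\int\rho_A^2\,\|\nabla^2f\|_* .
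$$

*Proof.* Let $|w|=1$ and $s=w-1$, and take $Q=I$ in Lemma 2. If $0\preceq G\preceq I$, then $I+sG$ is normal with eigenvalues in the unit disc. Its adjugate therefore has norm at most one, and $|K|\le\|\nabla^2f\|_*$. By (3), the polynomial
$$
\frac{\mathbb Ew^{N_A}-\mathbb Ew^{N_B}}{1-w}=\sum_k\big[\mathbb P(N_A\le k)-\mathbb P(N_B\le k)\big]w^k
$$
is bounded on the unit circle by $\int|\Phi_A-\Phi_B|\,\|\nabla^2f\|_*$. Each coefficient obeys the same bound.

For the second claim, replace $\Phi_B$ by $\frac t2\|y\|^2$, for which the determinant is $(1-t+tw)^d$. Coding by the nearest atom gives $L_A\le\rho_A^2/(2t)$, and the bound follows. ∎

## 3 Dictionaries on a Manifold

Let $M\subset\mathbb R^d$ be a compact smooth submanifold without boundary, of dimension $1\le r<d$. Rescaling space does not change the code, so we assume that $M$ has reach at least one. The nearest point map $\Pi$ onto $M$ is then smooth on $\{\rho_M<1\}$. Let $Q(y)$ be the orthogonal projection onto the tangent space at $\Pi(y)$, and let $Q^\perp=I-Q$. We use three standard facts (Federer, 1959, Theorems 4.8 and 4.18):

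- $\Pi(p+n)=p$ whenever $n$ is normal at $p\in M$ and $\|n\|<1$.
- $\Pi$ is $\frac43$-Lipschitz on $\{\rho_M\le\frac14\}$.
- $\|Q^\perp(p)(b-p)\|\le\frac12\|b-p\|^2$ for $p,b\in M$.

Let $\kappa_1(y),\dots,\kappa_r(y)$ be the eigenvalues of the second fundamental form at $\Pi(y)$ paired with the normal vector $y-\Pi(y)$. They satisfy $|\kappa_i|\le\rho_M$. The matrix $\nabla\Pi$ has eigenvalues $1/(1-\kappa_i)$ on the tangent space and vanishes on the normal space. Define
$$
U=\Big\{\rho_M<\frac{1-t}8\Big\},\qquad \Phi_M(y)=\frac t2\big(\|y\|^2-\rho_M(y)^2\big).
$$
On $U$ we have $\nabla\Phi_M=t\Pi$. The Hessian $H=\nabla^2\Phi_M$ satisfies $0\preceq H\preceq I$ and $QH=H$.

**Definition 3.** We call $A$ an *$\varepsilon$-dictionary* if every point of $M$ is within $\varepsilon$ of an atom and every atom is within $\varepsilon^2$ of $M$.

In particular, every finite $\varepsilon$-dense subset of $M$ is an $\varepsilon$-dictionary. We first show that the code is local, with a second order bound in the normal directions.

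**Lemma 3.** *Let $A$ be an $\varepsilon$-dictionary with $\varepsilon^2\le\min(1,\lambda/128)$, and let $y\in U$. Then $|\Phi_A(y)-\Phi_M(y)|\le\varepsilon^2$. Moreover, every atom $a$ in the support of $x(y)$ satisfies*
$$
\|a-\Pi(y)\|\le7\varepsilon,\qquad\|Q^\perp(y)(a-\Pi(y))\|\le51\varepsilon^2 .
$$
*The same two bounds hold with $z(y)$ in place of $a$.*

*Proof.* For every atom $a$ and every $q\in M$,
$$
\|Q^\perp(q)(a-q)\|\le\varepsilon^2+\tfrac12(\|a-q\|+\varepsilon^2)^2\le\|a-q\|^2+2\varepsilon^2. \tag{4}
$$
Suppose $\rho_M(c')\le\frac14$ and $q=\Pi(c')$. We have $\|a-c'\|^2-\rho_M(c')^2=\|a-q\|^2-2\langle a-q,c'-q\rangle$, so (4) gives
$$
\tfrac12\|a-q\|^2-\varepsilon^2\le\|a-c'\|^2-\rho_M(c')^2\le\tfrac32\|a-q\|^2+\varepsilon^2 .
$$
Some atom is within $\varepsilon$ of $q$. It follows that
$$
-\varepsilon^2\le\rho_A(c')^2-\rho_M(c')^2\le\tfrac52\varepsilon^2,\qquad \|a-\Pi(c')\|\le3\varepsilon\ \text{ if $a$ is nearest to $c'$}. \tag{5}
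$$

Write $x=x(y)$, $z=z(y)$ and $y=tz+(1-t)c$. To apply (5) at $c$, we must show that $c$ is near $M$. Consider
$$
\psi(c')=\rho_A(c')^2-\|c'-y\|^2/t.
$$
This function is concave, being a minimum of concave quadratics. It is bounded above by the concave quadratic $\sum_jx_j\|c'-a_j\|^2-\|c'-y\|^2/t$. That quadratic is stationary at $c$, and it equals $\psi$ there by Lemma 1(a). Thus $c$ maximizes $\psi$. Identity (2) also gives $L_A(y)=\lambda\psi(c)$.

Put $p=\Pi(y)$, $c_0=p+(y-p)/(1-t)$ and $\psi_0=\rho_M(y)^2/(1-t)$. Then $\rho_M(c_0)=\|c_0-p\|<\frac18$. By (5), we have $\psi(c_0)\ge\psi_0-\varepsilon^2$, and for $\|c'-c_0\|\le\frac18$,
$$
\psi(c')\le\|c'-p\|^2-\frac{\|c'-y\|^2}t+\tfrac52\varepsilon^2=\psi_0-2\lambda\|c'-c_0\|^2+\tfrac52\varepsilon^2 .
$$
Since $\lambda/32\ge4\varepsilon^2$, we get $\psi<\psi(c_0)$ on the sphere $\|c'-c_0\|=\frac18$. By concavity, $c$ lies inside this sphere. Therefore $\rho_M(c)\le\frac14$, and
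$$
|\Phi_A(y)-\Phi_M(y)|=t^2\lambda\,|\psi(c)-\psi_0|\le\tfrac18\cdot\tfrac52\varepsilon^2\le\varepsilon^2 .
$$

Let $q=\Pi(c)$. By (5), the atoms in the support, and hence $z$, are within $3\varepsilon$ of $q$. The point $tq+(1-t)c$ projects to $q$ and is within $3\varepsilon$ of $y$. Thus $\|p-q\|\le4\varepsilon$ and $\|a-p\|\le7\varepsilon$. The normal bound follows from (4), and the bounds for $z$ follow by convexity. ∎

We now describe the limiting law.

**Definition 4.** Given $\ell_1,\dots,\ell_r\ge1$, draw independent uniform points from $[0,\ell_1],\dots,[0,\ell_r]$, and cut $[0,1]$ at those that land in it. The *broken stick* is the list of lengths of the pieces, from left to right. We denote it by $Z$ when every $\ell_i=1+2\lambda$. For $y\in U$, we denote it by $Z_y$ when
$$
\ell_i=(1+2\lambda)(1-\kappa_i(y)).
$$

Conditional on having $k$ cuts, a broken stick is uniform on $\Delta^{k+1}$. The number of cuts of $Z$ is $\mathrm{Bin}(r,t)$. The number $N_M$ of cuts of $Z_y$ satisfies
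$$
\mathbb E[w^{N_M}\mid y]=\prod_{i=1}^r\Big(1+\frac{st}{1-\kappa_i(y)}\Big)=\det(I+sH(y)),\qquad s=w-1. \tag{6}
$$
Let $X$ be the list of nonzero entries of $x(y)$, in uniformly random order. We write $\mathrm{TV}$ for the total variation distance between laws. These laws always include the randomness of $y$.

**Theorem 2.** *Let $A$ be an $\varepsilon$-dictionary with $\varepsilon^2\le\min(1,\lambda/128)$, and let $y$ have density $f\in C_c^2(U)$. Then*
$$
\mathrm{TV}(X,Z_y)\le C\varepsilon^2\int\big(f+\|\nabla f\|+\|Q\nabla^2f\|\big)+C\varepsilon^4\int\|\nabla^2f\|,
$$
*where $C$ depends only on $M$ and $d$.*

The largest derivatives of a density concentrated near $M$ are its second normal derivatives. They appear here only with the factor $\varepsilon^4$, which is what allows very small noise.

*Proof.* Let $E=\varepsilon^2\int(f+\|\nabla f\|+\|Q\nabla^2f\|)$ and $\phi=\Phi_A-\Phi_M$. Lemma 3 gives $|\phi|\le\varepsilon^2$ and $\|Q^\perp\nabla\phi\|\le51\varepsilon^2$ on $U$. The first two derivatives of $Q$ are bounded on $U$, independently of $\lambda$.

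*Step 1: the selected simplex is nearly tangent on average.* Since $Q^\perp H=0$, we have $Q^\perp P=Q^\perp\nabla^2\phi$. Let $v_j=\sum_i\partial_iQ^\perp_{ij}$. Integration by parts gives
$$
\mathbb E\operatorname{tr}(Q^\perp P)=-\int\langle\nabla f,Q^\perp\nabla\phi\rangle+\int\phi\operatorname{div}(fv)\le CE. \tag{7}
$$

*Step 2: the number of coefficients.* Let $\theta_1,\dots,\theta_{N_A}\in[0,1]$ be the eigenvalues of $PQP$ on the range of $P$. Given $y$, let $N'$ be a sum of independent Bernoulli variables with these means. Then
$$
\mathbb P(N'\ne N_A\mid y)\le\sum_i(1-\theta_i)=\operatorname{tr}(Q^\perp P),
$$
so $\mathrm{TV}(N',N_A)\le CE$ by (7). Moreover,
$$
\mathbb E[w^{N'}\mid y]=\det(I+sPQP)=\det(I+sQP),\qquad\mathbb E[w^{N_M}\mid y]=\det(I+sQH).
$$
Apply Lemma 2 to $\Phi_M$ and $\Phi_A$, with $|w|=1$. The terms of $K$ in which both derivatives fall on $f$ sum to $\operatorname{tr}(\operatorname{adj}(I+sQG)\,Q\nabla^2f)$. Hence, for $\|G\|\le1$,
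$$
|K(y,G)|\le C\big(f+\|\nabla f\|+\|Q\nabla^2f\|\big).
$$
It follows that $|\mathbb Ew^{N'}-\mathbb Ew^{N_M}|\le CE$ on the unit circle. This polynomial has at most $d+1$ coefficients, each obeying the same bound. We conclude that
$$
\mathrm{TV}(N_A,N_M)\le CE. \tag{8}
$$

*Step 3: the values of the coefficients.* Let $\mu_k$ be the uniform probability measure on $\Delta^{k+1}$. Let $X'$ have law $\mu_k$ conditional on $N_A=k$. By (8), $\mathrm{TV}(X',Z_y)\le CE$. It remains to compare $X$ with $X'$.

Let $S\in\mathrm{DT}(A)$ be a $k$-simplex with vertex matrix $A_S$. Parametrize its cell by $y=tA_Su+(1-t)c$, where $u\in\operatorname{relint}\Delta^{k+1}$ and $c\in S^*$. By Lemma 1, the entries of $u$ are the nonzero entries of $x(y)$. Since $S$ and $S^*$ are orthogonal, Lebesgue measure on $\Omega_S$ is a product $\mu_k(du)\,\nu_S(dc)$.

Put $g_{S,c}(u)=f(tA_Su+(1-t)c)$, and let $\bar g_{S,c}$ be its average over all permutations of the coordinates. Then
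$$
2\,\mathrm{TV}(X,X')\le\sum_{k\ge1}\ \sum_{\dim S=k}\iint\Big|\bar g_{S,c}-\int\bar g_{S,c}\,d\mu_k\Big|\,d\mu_k\,\nu_S(dc). \tag{9}
$$
Take derivatives within the simplex. The mean of $\nabla\bar g$ is invariant under permutations and has coordinate sum zero, so it vanishes. We may therefore apply the $L^1$ Poincaré inequality on $\Delta^{k+1}$ twice:
$$
\int\Big|\bar g-\int\bar g\,d\mu_k\Big|\,d\mu_k\le C\int\|\nabla\bar g\|\,d\mu_k\le C\int\|\nabla^2\bar g\|\,d\mu_k\le C\int\|\nabla^2g\|\,d\mu_k .
$$
These constants belong to the standard simplex and do not depend on the shape of $S$.

By the chain rule, $\|\nabla^2g(u)\|\le C\max|e^\top\nabla^2f(y)e'|$, where $e,e'$ range over the edge vectors of $S$. This vanishes unless $y\in U$. When $y\in U$, Lemma 3 gives $\|e\|\le14\varepsilon$ and $\|Q^\perp(y)e\|\le102\varepsilon^2$. Splitting $e$ and $e'$ into tangent and normal parts, we obtain
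$$
\|\nabla^2g(u)\|\le C\varepsilon^2\|Q\nabla^2f(y)\|+C\varepsilon^4\|\nabla^2f(y)\|.
$$
Insert this in (9). Since the cells partition $\mathbb R^d$, the theorem follows. ∎

The synthetic experiments of Tasissa, Tankala and Ba (2021) add Gaussian noise to points on a manifold. In this model the curvature averages out to first order.

**Theorem 3.** *Let $y=p+\sigma\xi$ with $\sigma>0$, where $p$ has a $C^1$ density $h$ on $M$ and $\xi$ is an independent standard Gaussian vector in $\mathbb R^d$. For every $\varepsilon$-dictionary,*
$$
\mathrm{TV}(X,Z)\le C\Big(\frac{\varepsilon^2}\sigma+\sigma^2\Big),
$$
*where $C$ depends only on $M,d,h$ and $\lambda$. In particular, up to this error,*
$$
\|x(y)\|_0\sim1+\mathrm{Bin}\Big(r,\frac1{1+2\lambda}\Big).
$$

*Proof.* By enlarging $C$, we may assume that $\varepsilon^2\le\sigma$ and that $\sigma$ is small. Let $g_\sigma$ be the density of $\sigma\xi$, so that $y$ has density $f(y)=\int_Mh(p)g_\sigma(y-p)\,dp$. Differentiating gives $\int\|\nabla f\|\le C/\sigma$ and $\int\|\nabla^2f\|\le C/\sigma^2$. We claim that
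$$
\int_U\|Q\nabla^2f\|\le C/\sigma. \tag{10}
$$
Let $V_i(p)$ be the $i$-th column of $h(p)Q(p)$. It is a tangent vector field, so the divergence theorem on $M$ gives
$$
(Q\nabla^2f)_{ij}(y)=\int_M(\operatorname{div}_MV_i)\,\partial_jg_\sigma(y-p)\,dp+\int_Mh(p)\big[(Q(y)-Q(p))\nabla^2g_\sigma(y-p)\big]_{ij}\,dp .
$$
The first term has $L^1$ norm at most $C/\sigma$. So does the second, because $\|Q(y)-Q(p)\|\le C\|y-p\|$ on $U$ and $\int\|v\|\,\|\nabla^2g_\sigma(v)\|\,dv\le C/\sigma$. This proves (10).

Fix $\zeta\in C_c^\infty(U)$ with $0\le\zeta\le1$ and $\zeta=1$ near $M$. By Chebyshev's inequality, $\alpha=\int\zeta f\ge1-C\sigma^2\ge\frac12$. Replacing $f$ by $\tilde f=\zeta f/\alpha$ changes the law of $X$ by at most $C\sigma^2$. By the product rule, $\tilde f$ satisfies the same three derivative bounds as $f$. Under $\tilde f$, Theorem 2 therefore gives
$$
\mathrm{TV}(X,Z_y)\le C\big(\varepsilon^2/\sigma+\varepsilon^4/\sigma^2\big)\le C\varepsilon^2/\sigma .
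$$

It remains to compare the numbers of cuts of $Z_y$ and $Z$. By (6), the function
$$
F_k(y)=\zeta(y)\big[\mathbb P(N_M=k\mid y)-\mathbb P(\mathrm{Bin}(r,t)=k)\big]
$$
is smooth, compactly supported and zero on $M$. Taylor's formula and $\mathbb E\xi=0$ give $|\mathbb EF_k(p+\sigma\xi)|\le C\sigma^2$. Dividing by $\alpha$ and summing over $k$ yields $\mathrm{TV}(Z_y,Z)\le C\sigma^2$ under $\tilde f$. ∎

A well spread dictionary of $m$ atoms has $\varepsilon\asymp m^{-1/r}$, so the law holds for $m^{-2/r}\ll\sigma\ll1$. It is natural to ask whether any noise is needed. The next theorem shows that it is, and that the term $\varepsilon^2/\sigma$ has the right order.

**Theorem 4.** *In the setting of Theorem 3, let $M\subset\mathbb R^3$ be a connected surface other than a round sphere, and let $h>0$. There is $\eta>0$ such that, for every small $\varepsilon$, some $\varepsilon$-dictionary contained in $M$ satisfies*
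$$
\mathrm{TV}(X,Z)\ge\mathbb P\big(\|x(y)\|_0=4\big)\ge\eta\,\frac{\varepsilon^2}\sigma\qquad\text{for all }\sigma\in[\varepsilon^2,1].
$$

*Proof.* The first inequality holds because $Z$ has at most three pieces. Below, $\eta$ denotes positive constants that depend only on $M,h$ and $\lambda$.

Since $M$ is not a round sphere, it contains a closed disc on which the principal curvatures $k_1,k_2$ are distinct. Let $\delta=\varepsilon/2$, and choose at least $\eta\delta^{-2}$ points $c_i$ in this disc at mutual distances at least $3\delta$. For each $i$, take as atoms the four points at distance $\delta$ from $c_i$ on the two principal normal sections through $c_i$. In principal coordinates at $c_i$, they are
$$
(\pm\delta,\,0,\,k_1\delta^2/2)+O(\delta^3),\qquad(0,\,\pm\delta,\,k_2\delta^2/2)+O(\delta^3).
$$
They span a tetrahedron $T_i$ of volume $\frac13|k_1-k_2|\delta^4+O(\delta^5)\ge\eta\delta^4$. Complete the dictionary with a finite $\varepsilon$-dense subset of $M\setminus\bigcup_i\overline B(c_i,\delta)$. The result is an $\varepsilon$-dictionary, and the atoms nearest to $c_i$ are exactly the vertices of $T_i$.

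By Lemma 1(a), every $y\in t\operatorname{int}T_i+(1-t)c_i$ has a unique minimizer, with four nonzero entries. These sets are disjoint and have total volume at least $\eta\delta^2$. They lie within distance $C\delta^2\le C\sigma$ of $M$. For such $y$, integrating only over $p\in M\cap B(\Pi(y),\sigma)$ gives $f(y)\ge\eta\sigma^2\sigma^{-3}$. Multiplying the volume and density bounds completes the proof. ∎

## 4 Examples

We first check the curvature correction on the unit circle, with atoms at the vertices of a regular $m$-gon. The cell of each side of the polygon is a half-strip of width $2t\sin(\pi/m)$. On the circle $\|y\|=\varrho>t$, the fraction of points that use two atoms is therefore
$$
\frac m\pi\arcsin\Big(\frac t\varrho\sin\frac\pi m\Big)=\frac t\varrho+O(m^{-2}).
$$
This agrees with (6), since $1-\kappa_1(y)=\varrho$.

Next, let $M$ be arbitrary and let $f=\omega(\rho_M^2)\in C^2_c(U)$ depend only on the distance to $M$. In normal coordinates $y=p+n$, the volume element is $\prod_i(1-\kappa_i)\,dn\,dp$. It cancels the denominators in (6), and the terms that are odd in $n$ integrate to zero. Thus
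$$
\mathbb Ew^{N_M}=\sum_{0\le j\le r/2}\gamma_j\,(1-t+tw)^{r-2j},\qquad\gamma_j=\int_M\int\omega(\|n\|^2)\,e_{2j}(\kappa(p+n))\,dn\,dp,
$$
where $e_{2j}$ is the elementary symmetric polynomial. The $\gamma_j$ are the integrals in the tube formula of Weyl (1939), who showed that they are intrinsic. For fixed $d$ and $\omega$, the limiting law of the code therefore depends only on the Riemannian metric of $M$, and not on its embedding.

For a surface, let $v$ be the variance of one coordinate of $n$ under the density proportional to $\omega(\|n\|^2)$. The Gauss equation and the Gauss–Bonnet theorem give
$$
\mathbb Ew^{N_M}=\frac{(1-t+tw)^2+\gamma}{1+\gamma},\qquad\gamma=\frac{2\pi v\,\chi(M)}{\operatorname{area}(M)} .
$$
The limit is exactly binomial on a torus. A sphere has an excess of one-atom codes, and a surface of higher genus has a deficit.

### 4.1 Application: Dimension and Topology

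Theorem 3 gives
$$
(1+2\lambda)\big(\mathbb E\|x(y)\|_0-1\big)=r+O\big(\varepsilon^2/\sigma+\sigma^2\big).
$$
The average support size thus estimates the intrinsic dimension at any fixed $\lambda$. The Euler characteristic is encoded with no error term.

**Theorem 5.** *Let $A$ be an $\varepsilon$-dictionary, and let $14\varepsilon<R<(1-t)/8$. If $y$ is uniform on the tube $V=\{\rho_M\le R\}$, then*
$$
\mathbb E\Big[(-2\lambda)^{\|x(y)\|_0-1}\,\mathbf 1\{\|y-Ax(y)\|<R/2\}\Big]=\chi(M)\,\frac{\operatorname{vol}B(0,R/2)}{\operatorname{vol}V}.
$$

*Proof.* Since $1-t\le\min(1,2\lambda)$, the hypothesis of Lemma 3 holds. Hence $\|z-\Pi\|<R/2$ on $V$. For $\|b\|<R/2$, the continuous vector field $y-z(y)-b$ differs from $y-\Pi(y)$ by less than $R$, so it points outward on $\partial V$.

The map $y-z(y)$ is Lipschitz, so it sends the cell boundaries to a null set. For almost every $b$, all zeros of the field therefore lie in interiors of cells. There the field is affine, with Jacobian determinant $\det(I-P/t)=(-2\lambda)^{N_A}\neq0$. The Poincaré–Hopf theorem gives
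$$
\sum_{y\in V:\ y-z(y)=b}(-1)^{N_A(y)}=\chi(V)=\chi(M).
$$
Integrate over $\|b\|<R/2$, change variables on each cell, and divide by $\operatorname{vol}V$. ∎

## 5 Conclusion

We determined how the parameter of the weighted $\ell_1$ penalty shapes the code. For every sufficiently fine dictionary on a manifold, the nonzero coefficients approximately follow a broken stick law determined by $\lambda$, the intrinsic dimension and an explicit curvature correction. The noise must dominate the square of the dictionary resolution, and this requirement is optimal over all dictionaries. The manifold results assume that the atoms lie closer to the manifold than the noise does. We do not address atoms that are as noisy as the data, or whether training produces dictionaries that satisfy this assumption.
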